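\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\diag}{diag}

\title{Doubly Exponential Convergence of\\
In-Context Reinforcement Learning with Chain of Thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

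\begin{document}
\maketitle

\begin{abstract}
In in-context reinforcement learning (ICRL), a network with frozen parameters solves a new task from experience placed in its context.
\citet{xie2026cot} proved that one linear attention layer with Chain-of-Thought (CoT) generation evaluates a policy with an error that falls geometrically in the CoT length $k$, down to a statistical floor.
We show that the same layer and generation rule, on a prompt enlarged by task-independent padding, can converge doubly exponentially.
The error above the floor is of order $\exp(-2\cdot 3^{k-k_0})$.
The delay $k_0$ is $O(d\log(4/\mu))$, where $d$ is the feature dimension and $\mu$ is the monotonicity constant of the temporal difference system.
For a context of length $n$, the CoT length needed to reach the floor thus drops from order $\log n$ to $\log_3\log n+O(1)$.
We also prove lower bounds for arbitrary width, padding and parameters.
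The base $3$ is optimal, the worst-case delay is optimal up to a logarithmic factor, and convergence is at best geometric unless the layer attends to its own thoughts.
\end{abstract}

\section{Introduction}
\label{sec:intro}
An agent in reinforcement learning (RL, \citealp{sutton2018}) usually adapts to a task by changing its parameters.
In-context reinforcement learning (ICRL, \citealp{laskin2023}) moves this adaptation to inference time.
A pretrained network reads experience from the new task and does the learning in its forward pass.
For policy evaluation, \citet{wang2025a,wang2025b} explained how this can happen: each layer of a linear Transformer can perform one temporal difference (TD, \citealp{sutton1988}) update.

Chain-of-Thought (CoT, \citealp{wei2022}) generation lets a shallow network use generated tokens in place of depth.
\citet{xie2026cot} constructed a single linear attention layer that performs one batch TD update per token.
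Their main convergence theorem concerns a context made of one Markovian trajectory of length $n$.
It shows that the error contracts by a fixed factor per token and reaches a floor of order $\tilde O(1/n)$ after $O(\mu^{-2}\log n)$ tokens, where $\mu$ is the monotonicity constant of the TD system.
For the related problem of regression, \citet{cai2026} later showed that CoT can carry out heavy-ball momentum, which improves the contraction factor but is still geometric.
This leaves open how fast one layer with CoT can converge.

We answer this question with three contributions.
First, we construct a one-layer, one-head linear Transformer in which, after $k_0=O(d\log(4/\mu))$ preparatory tokens, every further token \emph{cubes} the relative distance to the batch TD fixed point.
It uses no feed-forward network, normalization or division.
Second, we deduce convergence guarantees under known and unknown dynamics.
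The floor is reached after $k_0+\log_3\log n+O(1)$ tokens, and both the floor and the required context length are of smaller order than in \citet{xie2026cot}.
Third, we prove that no choice of width, padding or parameters improves the term $\log_3\log n$ by more than an additive constant, and that a delay linear in $d$ is unavoidable.
As a by-product, our parameters asymptotically minimize the pretraining loss of \citet{xie2026cot} without a sparsity constraint.

\section{Background}
\label{sec:background}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_M^2\doteq v^\top Mv$, and $\sigma_{\min}$ for the smallest singular value.
The standard basis vectors are $e_j$, and $\0$ and $\1$ are the all-zeros and all-ones vectors.
The orthogonal projection onto a subspace $\mathcal U$ is $\Pi_{\mathcal U}$.
Logarithms without a base are natural.

\subsection{Policy Evaluation}
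A fixed policy $\pi$ induces a Markov reward process on a finite state space $\fS$, with transition matrix $P_\pi$, reward function $r$ and discount factor $\gamma\in[0,1)$.
A trajectory $\tau_n=(S_0,R_1,\dots,S_n)$ starts from an arbitrary distribution and has $S_{t+1}\sim P_\pi(S_t,\cdot)$ and $R_{t+1}=r(S_t)$.
The chain is irreducible and aperiodic, with stationary distribution $d_\pi$.
Its mixing time $\tmix$ is the least $t\ge1$ with $\max_s\|P_\pi^t(s,\cdot)-d_\pi\|_{\mathrm{TV}}\le 1/4$.

A \emph{task} is such a process together with features $x:\fS\to\R^d$ whose matrix $X\in\R^{|\fS|\times d}$ has full column rank.
We choose units so that $\|x(s)\|\le1$ and $|r(s)|\le1$, and write $x_t\doteq x(S_t)$.

\subsection{Linear TD and the MSPBE}
With $D_\pi\doteq\diag(d_\pi)$, let
\[
A\doteq X^\top D_\pi(I-\gamma P_\pi)X,\qquad b\doteq X^\top D_\pi r,\qquad C\doteq X^\top D_\pi X .
\]
The constant $\mu\doteq\lambda_{\min}(\frac12(A+A^\top))$ is positive \citep{tsitsiklis1997}, and $\|A^{-1}\|\le1/\mu$.
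Since $d\mu\le\operatorname{tr}A\le2$, we always have $\mu\le2/d$.
The TD fixed point is $w_*\doteq A^{-1}b$.
We measure error by the mean-squared projected Bellman error (MSPBE)
\[
\fL(w)\doteq\|Aw-b\|_{C^{-1}}^2 .
\]

The trajectory enters the prompt as a context matrix $Z_\tau$, with Gram matrix $\hG$:
\[
Z_\tau\doteq
\begin{bmatrix}
x_0&\cdots&x_{n-1}\\ \gamma x_1&\cdots&\gamma x_n\\ R_1&\cdots&R_n
\end{bmatrix},
\qquad
\hG\doteq\frac1nZ_\tau Z_\tau^\top .
\]
In terms of the $3\times3$ block partition of $\hG$, the empirical moments are
\begin{equation}
\label{eq:moments}
\hA\doteq\hG_{11}-\hG_{12}=\frac1n\sum_{t<n}x_t(x_t-\gamma x_{t+1})^\top,
\qquad
\hb\doteq\hG_{13}=\frac1n\sum_{t<n}R_{t+1}x_t .
\end{equation}
Note that $\|\hA\|\le2$.
Batch TD is the iteration $w\leftarrow w+\alpha(\hb-\hA w)$.
When $\hA$ is invertible, its fixed point is the least-squares TD (LSTD) solution $\hw\doteq\hA^{-1}\hb$ \citep{bradtke1996}.

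\subsection{Linear Self-Attention and CoT Generation}
We use the layer and the generation rule of \citet{xie2026cot} without change:
\begin{equation}
\label{eq:layer}
\fF(Z;P,Q)\doteq Z+\frac1nPZ(Z^\top QZ),
\qquad
z_{k+1}\doteq\fF(Z_k;P,Q)_{[:,-1]},
\qquad
Z_{k+1}\doteq\begin{bmatrix}Z_k&z_{k+1}\end{bmatrix}.
\end{equation}
We allow a more general padding of the prompt.

\begin{definition}
\label{def:admissible}
An \emph{admissible Transformer} consists of a width of at least $2d+1$, square matrices $P,Q$ of that size, a possibly empty matrix $F$ of fixed columns, a start column $z_0$, and a set of $d$ output rows.
None of these depends on the context.
Its prompt is
\[
Z_0\doteq\begin{bmatrix}\begin{matrix}Z_\tau\\0\end{matrix}&F&z_0\end{bmatrix},
\]
and its $k$-th estimate $w_k$ consists of the output rows of $z_k$.
We call $z_0,z_1,\dots$ its \emph{thoughts}.
\end{definition}

Expanding \eqref{eq:layer} gives
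\begin{equation}
\label{eq:step}
z_{k+1}=z_k+P\Bigl(\diag(\hG,0)+\frac1nFF^\top+\frac1n\sum_{i\le k}z_iz_i^\top\Bigr)Qz_k .
\end{equation}
The construction of \citet{xie2026cot} is admissible, with width $3d+1$ and empty $F$.
It has $Pz_i=\0$ for every thought, so the last sum in \eqref{eq:step} has no effect.
For a stepsize $\alpha\le\mu/\|A\|^2$ and a long enough context, their Theorem~2 gives, with high probability,
\begin{equation}
\label{eq:source}
\fL(w_k)\le c\,\Bigl(1-\frac{\alpha\mu}2\Bigr)^k\fL(w_0)+\tilde O(1/n),
\end{equation}
where $c$ and the hidden constant depend on the task.
This is the bound we improve.

\section{Transformers with CoT Can Cube the Error at Every Step}
\label{sec:algo}

Our construction relies on the last sum in \eqref{eq:step}.
For a scratch dimension $p$, we take
\begin{equation}
\label{eq:construct}
Z_0=\begin{bmatrix}Z_\tau&0&\0\\0&I_p&\0\\0&0&\xi_0\end{bmatrix},
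\quad
P=\begin{bmatrix}0&0&0\\0&0&0\\V_0&n(W-I_p)&nV\end{bmatrix},
\quad
Q=\begin{bmatrix}0&0&K_0\\0&0&I_p\\0&0&K\end{bmatrix}.
\end{equation}
Every thought has the form $z_k=(\0,\0,\xi_k)$, so $Z_kZ_k^\top=\diag(n\hG,I_p,\sum_{i\le k}\xi_i\xi_i^\top)$.
Hence
\begin{equation}
\label{eq:scratch}
\xi_{k+1}=W\xi_k+V_0\hG K_0\xi_k+\sum_{i\le k}(\xi_i^\top K\xi_k)\,V\xi_i .
\end{equation}

We use this recursion in two stages.
In the first, the earlier thoughts act as a matrix memory, with which two $q\times q$ matrices can be multiplied in $O(q)$ tokens.
That suffices for the Newton--Schulz iteration \citep{schulz1933}, but that iteration spends order $d$ tokens each time it squares the error.
We therefore use it only as a preconditioner.
We then solve the system \emph{exactly up to a scalar}, by a block elimination that never divides.
The result is a vector $\nu\,(\hw,1)$ with $\nu$ close to $1$.

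The second stage drives this one scalar to $1$.
The difficulty is that old thoughts cannot be deleted, and no token can be spared to cancel them.
We instead make their contributions telescope.
If the thoughts of this stage hold $\nu_i(\hw,1)$, with $\nu_{k_0-1}\doteq0$, one head can compute
\begin{equation}
\label{eq:telescope}
\nu_{k+1}=\nu_k+(1-\nu_k)\sum_{i=k_0}^k(\nu_i-\nu_{i-1})(2-\nu_i-\nu_{i-1})
=1-(1-\nu_k)^3 .
\end{equation}
The second equality holds because the $i$-th summand is $(1-\nu_{i-1})^2-(1-\nu_i)^2$.

\begin{theorem}
\label{thm:cube}
Fix $d$, $n$ and $\sigma\in(0,1]$.
There are an integer $k_0=O(d\log(2d/\sigma))$ and an admissible Transformer of the form \eqref{eq:construct}, with $p=O(d\log(2d/\sigma))$, that have the following property.
For every context matrix $Z_\tau\in\R^{(2d+1)\times n}$ with $\hA$ invertible and $\|\hA\|\le2$, there is $\rho\in[0,1)$ such that
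\begin{equation}
\label{eq:cube}
w_k=\0\quad(k<k_0),
\qquad
w_k=\bigl(1-\rho^{3^{k-k_0}}\bigr)\hw\quad(k\ge k_0).
\end{equation}
If $\sigma_{\min}(\hA)\ge\sigma$, then $\rho\le1/e$.
The constants in $O(\cdot)$ are absolute.
\end{theorem}

Appendix~\ref{app:algo} contains the proof.
One set of parameters serves all CoT lengths and all discount factors.
The parameter $\sigma$ affects only the delay: the iterates converge with order three whenever $\hA$ is invertible, even if $\sigma$ was chosen too large.

From now on we fix $\mu_0\in(0,2/d]$ and consider tasks with $\mu\ge\mu_0$.
We write $\theta_*=(P,Q)$ for the parameters of Theorem~\ref{thm:cube} with $\sigma\doteq\mu_0^{3/2}/3$.
Their delay and width are both $O(d\log(4/\mu_0))$.

\section{Inference-Time Convergence with Known Dynamics}
\label{sec:population}

We begin with the case without sampling error.
Take $n=|\fS|$ and let the context have one column
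\[
\sqrt{n\,d_\pi(s)}\,\bigl(x(s),\ \gamma\,\E[x(S_1)\mid S_0=s],\ r(s)\bigr)
\]
for each state $s$.
This is the known-dynamics context of \citet{xie2026cot}, scaled by $\sqrt n$.
The blocks of its Gram matrix give $\hA=A$ and $\hb=b$.

\begin{proposition}
\label{prop:known}
On this context, for every task with $\mu\ge\mu_0$ and every $k\ge k_0$, the estimates of $\theta_*$ satisfy
\[
\fL(w_k)\le\exp\bigl(-2\cdot3^{k-k_0}\bigr)\fL(w_0).
\]
\end{proposition}

Appendix~\ref{app:population} contains the proof.
A relative MSPBE of $\varepsilon\le1/e$ is therefore reached once $k\ge k_0+\log_3\log(1/\varepsilon)$.

\section{Inference-Time Convergence with Unknown Dynamics}
\label{sec:finite}

We now return to a single trajectory.
By \eqref{eq:cube}, every estimate lies on the segment from $\0$ to $\hw$, so only $\hw$ needs a statistical analysis.
Let
\[
\Delta\doteq\max_{s,s':\,P_\pi(s,s')>0}\bigl|r(s)+\gamma x(s')^\top w_*-x(s)^\top w_*\bigr|\le1+2\|w_*\|
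\]
be the largest TD error at the fixed point.
For $\delta\in(0,1)$, define
\[
m\doteq\tmix\Bigl\lceil\log_2\frac{2n}\delta\Bigr\rceil,
\qquad
\neff\doteq\Bigl\lfloor\frac{n-m}{2m}\Bigr\rfloor,
\qquad
\varepsilon(\delta)^2\doteq\frac{d\,\Delta^2\log(16d/\delta)}{\neff}.
\]

\begin{lemma}
\label{lem:floor}
Suppose that
\begin{equation}
\label{eq:burnin}
\neff\ge128\,\mu^{-2}\log(16d/\delta).
\end{equation}
Then, with probability at least $1-\delta$, we have $\sigma_{\min}(\hA)\ge\mu^{3/2}/3$ and $\fL(\hw)\le16\,\varepsilon(\delta)^2$.
\end{lemma}

Combining this lemma with Theorem~\ref{thm:cube} gives our main result.

\begin{theorem}
\label{thm:finite}
Fix $\delta\in(0,1)$ and a task with $\mu\ge\mu_0$, and assume \eqref{eq:burnin}.
With probability at least $1-\delta$, the estimates of $\theta_*$ satisfy, for all $k\ge0$,
\begin{equation}
\label{eq:main}
\fL(w_k)\le2\exp\bigl(-2\cdot3^{k-k_0}\bigr)\fL(w_0)+32\,\varepsilon(\delta)^2,
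\end{equation}
where $k_0=O(d\log(4/\mu_0))$.
\end{theorem}

\begin{corollary}
\label{cor:length}
On the event of Theorem~\ref{thm:finite}, if $0<\varepsilon(\delta)^2<\fL(w_0)$, then $\fL(w_k)\le34\,\varepsilon(\delta)^2$ for all
\[
k\ge k_0+\log_3\log\frac{\fL(w_0)}{\varepsilon(\delta)^2}.
\]
\end{corollary}

Appendix~\ref{app:finite} proves these three statements.
For a fixed task with $\Delta>0$, the floor is reached after $k_0+\log_3\log n+O(1)$ tokens.
The bound \eqref{eq:source} requires order $\|A\|^2\mu^{-2}\log n$ tokens.
The dependence on the accuracy and the dependence on $\mu$ both improve exponentially, at the price of a factor $d$ in the delay.
The earlier construction can still be the shorter one when $A$ is well conditioned, $d$ is large and the required accuracy is low.

The statistical terms improve as well.
With the constants in the proof of \citet{xie2026cot} written out, their theorem requires $\neff$ of order $\mu^{-2}(d+\log\frac1\delta)$.
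Their floor is at least of order $(1+\|w_*\|^2)\mu^{-2}(d+\log\frac1\delta)/\neff$.
Condition \eqref{eq:burnin} has $\log d$ in place of $d$, and our floor has no factor $\mu^{-2}$.

\section{Limits of Inference-Time Convergence}
\label{sec:lower}

We next ask whether other parameters, or more padding, could improve \eqref{eq:main}.
In the following theorem the context length $n$ and the discount factor $\gamma$ are arbitrary, and the Transformer may depend on both.

\begin{theorem}
\label{thm:lower}
Fix any admissible Transformer and any $k\ge1$.
\begin{enumerate}
\item[(a)]
For every task and every $\delta\in(0,1)$, there is $s\in[\frac12,1]$ such that, after all features are multiplied by $s$, with probability at least $1-\delta$,
\[
\fL(w_k)\ge(\delta/8)^{2\cdot3^k}\fL(\0).
\]
If $Pz_i=\0$ for all thoughts on all contexts, then $3^k$ can be replaced by $2k+1$.
\item[(b)]
If $d\ge256$ and $k\le d/12$, there is a task with $\tmix=1$, $\Delta\le1$ and $\mu\ge(1-\gamma)/(75^2d^3)$ on which, with probability at least $3/4$,
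\[
\fL(w_k)\ge36^{-(2k+1)}\fL(\0),\qquad \fL(\0)=2/d.
\]
\item[(c)]
If $d=1$ and $s_0\in(0,1)$, there is a one-state task with $\Delta=0$ and $\mu\ge(1-\gamma)s_0^2$ on which
\[
\fL(w_k)\ge\Bigl(\frac{1-s_0}{1+s_0}\Bigr)^{2\cdot3^{k-1}}\fL(\0),\qquad \fL(\0)=1.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} contains the proof.
Part (a) shows that the base $3$ is optimal around every task with $b\ne\0$.
Taking $\delta=1/2$, a Transformer that reaches relative MSPBE $\varepsilon$ with probability above $1/2$ on all these rescalings needs
\[
k\ge\log_3\log(1/\varepsilon)-2 .
\]
The rescalings share $\tmix$ and $\Delta$, and Theorem~\ref{thm:finite} with $\mu_0=\mu/4$ covers all of them.
So when $\Delta>0$, the optimal CoT length for reaching the floor on this family is $\log_3\log n+O(1)$ as $n\to\infty$.
The last sentence of (a) shows that padding alone cannot give the speedup.
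A Transformer that does not attend to its thoughts needs $\Omega(\log n)$ tokens at any width.

Parts (b) and (c) concern the delay.
Suppose that \eqref{eq:main} holds on all tasks with $\mu\ge\mu_0$ and for all large $n$, with some other Transformers and some delay $k_0$ independent of $n$.
If $d\ge256$ and $\mu_0\le(1-\gamma)/(75^2d^3)$, then (b) at $k=\lfloor d/12\rfloor$ forces $3^{k-k_0}=O(d)$, so $k_0\ge d/12-O(\log d)$.
In this range our delay is optimal up to the factor $\log(4/\mu_0)$.
If $d=1$ and $\mu_0\le(1-\gamma)/4$, then (c) with $s_0^2=\mu_0/(1-\gamma)$ and $k\to\infty$ forces $k_0\ge\frac12\log_3\frac{1-\gamma}{\mu_0}$.
We do not know whether the product of $d$ and $\log(1/\mu_0)$ is necessary.

\section{Optimality under Reinforcement Pretraining}
\label{sec:pretrain}

\citet{xie2026cot} also study the empirical update norm loss on a finite set $\mathcal D$ of trajectories,
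\[
J_k(\theta;\mathcal D)\doteq\frac1{|\mathcal D|}\sum_{\tau_n\in\mathcal D}
\Bigl\|\frac1n\sum_{t<n}\bigl(R_{t+1}+\gamma x_{t+1}^\top w_k-x_t^\top w_k\bigr)\nabla_\theta(x_t^\top w_k)\Bigr\|,
\]
where $w_k=w_k(\theta;\tau_n)$.
They show that it tends to zero at their parameters when $\theta$ is confined to a block-sparse pattern.
Our parameters have the same property when the gradient is taken over \emph{all} entries of $P$ and $Q$.

\begin{theorem}
\label{thm:pretrain}
Let each trajectory in $\mathcal D$ come from a task with $\mu\ge\mu_0$ that satisfies \eqref{eq:burnin} at confidence level $\delta/|\mathcal D|$.
The tasks may differ.
With probability at least $1-\delta$, there is a constant $c$, independent of $k$, such that
\[
J_k(\theta_*;\mathcal D)\le(ck)^k\exp\bigl(-3^{k-k_0}\bigr)\qquad\text{for all }k\ge k_0 .
\]
\end{theorem}

Appendix~\ref{app:pretrain} contains the proof.
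As $J_k\ge0$, the parameters $\theta_*$ are globally optimal in the limit $k\to\infty$.
The loss has other minimizers, including $P=Q=0$, so this does not show that training finds $\theta_*$.

\section{Related Works}
\label{sec:related}

The closest work is \citet{xie2026cot}, from which we take the problem, the layer, the generation rule and the pretraining loss.
It builds on in-context TD across layers \citep{wang2025a,wang2025b} and on CoT for regression \citep{huang2025}.
Other extensions treat softmax attention \citep{xie2026softmax} and control \citep{liang2026,mo2026}.
\citet{zhao2026} compress the TD context with a multi-layer network that has routing masks and a reciprocal gate, and they obtain a single TD iterate in logarithmic depth.
\citet{cai2026} prove that training a one-layer model with CoT and one-hot positions yields heavy-ball momentum for regression.
Their $k$-th iterate has degree at most $k$ in the sample covariance.
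Our work differs from these in that
(i) a single autoregressive layer converges faster than any geometric rate, and
(ii) the order of convergence is matched by a lower bound over all parameters.
Unlike \citet{huang2025} and \citet{cai2026}, we do not analyze training dynamics.

Superlinear convergence is known for \emph{deep} Transformers, which can run the Newton--Schulz iteration by rewriting all tokens in every layer \citep{fu2024,giannou2024}.
\citet{feng2023} carry out Gaussian elimination over finite fields with CoT, using several layers, several heads and feed-forward networks.
In our model, a step appends one column through one head and changes nothing else.
We use several classical ideas.
These are linear attention as a matrix memory \citep{schlag2021}, the iteration of \citet{schulz1933}, recursive block inversion \citep{strassen1969}, and division by jointly rescaling numerator and denominator \citep{goldschmidt1964}.
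To our knowledge, the reduction to one scalar in $\tilde O(d)$ tokens and the telescoping step \eqref{eq:telescope} are new for this model.

For the lower bounds, degree counting has been used to bound the depth of linear Transformers \citep{gatmiry2024}.
We apply it to CoT length and combine it with the Remez inequality to cover random contexts.
Part (b) of Theorem~\ref{thm:lower} adapts the Gaussian conditioning method of matrix--vector lower bounds \citep{braverman2020}; see \citet{derezinski2026} for recent bounds on general linear systems.

Outside ICRL, accelerated TD methods improve the geometric rate of policy evaluation \citep{li2021}, and LSTD on one trajectory has been analyzed in detail \citep{lazaric2010,duan2022}.
Lemma~\ref{lem:floor} follows that literature and the blocking method of \citet{yu1994}.
We include its proof to obtain explicit constants and claim no new statistical technique.

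\section{Conclusion}
\label{sec:conclusion}
One linear attention layer that attends to its own thoughts evaluates a policy at a doubly exponential rate.
The best possible order of convergence is exactly three per token, and in the worst case it sets in after a number of tokens nearly linear in the feature dimension.
Our construction needs a prompt of width $O(d\log(4/\mu_0))$ with fixed columns, and the analysis assumes exact arithmetic.
Three questions remain open: whether the unpadded prompt admits the same rate, whether the logarithmic gap in the delay can be closed, and whether pretraining finds such parameters.

\newpage
\appendix

\section{Auxiliary Lemmas}
\label{app:aux}

\begin{lemma}[Matrix Bernstein; Theorem~1.6 of \citealp{tropp2012}, solved for the deviation]
\label{lem:bernstein}
Let $Y_1,\dots,Y_N$ be independent centered $d_1\times d_2$ random matrices with $\|Y_j\|\le R$ and $\max\{\|\E Y_jY_j^\top\|,\|\E Y_j^\top Y_j\|\}\le v$.
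For $\ell>0$, with probability at least $1-(d_1+d_2)e^{-\ell}$,
\[
\Bigl\|\frac1N\sum_jY_j\Bigr\|\le\sqrt{\frac{2v\ell}N}+\frac{2R\ell}{3N}.
\]
\end{lemma}

\begin{lemma}[Section~4.5 of \citealp{levin2017}]
\label{lem:mixing}
If $t\ge j\,\tmix$ for an integer $j\ge1$, then $\max_s\|P_\pi^t(s,\cdot)-d_\pi\|_{\mathrm{TV}}\le2^{-j}$.
\end{lemma}

\begin{lemma}[Remez and Chebyshev inequalities; Section~5.1 of \citealp{borwein1995}]
\label{lem:poly}
Let $\phi$ be a real polynomial of degree at most $N$ with $\phi(0)=1$.
\begin{enumerate}
\item[(i)] If $E\subseteq[0,1]$ has Lebesgue measure $|E|>0$, then $\sup_E|\phi|\ge(|E|/4)^N$.
\item[(ii)] If $s_0\in(0,1)$, then $\max_{[s_0^2,1]}|\phi|\ge\bigl(\frac{1-s_0}{1+s_0}\bigr)^N$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\citealp{davidson2001,sankar2006,laurent2000}, respectively]
\label{lem:gauss}
Let $\Gamma\in\R^{d\times d}$ have independent standard Gaussian entries, and let $\chi_q^2$ be chi-squared with $q$ degrees of freedom.
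Then, for $t>0$,
\[
\Pr\bigl(\|\Gamma\|>3\sqrt d\bigr)\le e^{-d/2},
\qquad
\Pr\bigl(\sigma_{\min}(\Gamma)\le t/\sqrt d\bigr)\le2.35\,t,
\qquad
\Pr\bigl(\chi_q^2\le q/2\bigr)\le e^{-q/16}.
\]
\end{lemma}

\section{Proofs in Section~\ref{sec:algo}}
\label{app:algo}

We define a simple kind of program and show that \eqref{eq:scratch} executes it.
We then write a program whose output is $\nu(\hw,1)$.
Throughout, $\bar d\doteq2d+1$.

\begin{definition}
\label{def:program}
A \emph{program} of length $T$ is a list of constants $c_t,f_t,v_t\in\R^{\bar d}$ for $1\le t\le T$, and $a_{s,t}\in\R$ for $1\le s<t\le T$.
On input $\hG$, it starts from $M_0=0$ and computes
\begin{equation}
\label{eq:program}
u_t=c_t+\hG f_t+\sum_{s<t}a_{s,t}h_s,
\qquad
M_t=M_{t-1}+u_tv_t^\top,
\qquad
h_t=M_tu_t .
\end{equation}
Its \emph{output} is the vector of the first $d+1$ coordinates of $h_T$.
\end{definition}

\subsection{Executing a Program}

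\begin{lemma}
\label{lem:execute}
For every program of length $T\ge1$, there is a Transformer of the form \eqref{eq:construct} with $p=O(d+T)$ that has the following property, where $k_0\doteq3T+1$.
Whenever the output of the program is $\nu\,(w,1)$ for some $\nu\in\R$ and $w\in\R^d$,
\[
w_k=\0\quad(k<k_0),\qquad w_k=\bigl(1-(1-\nu)^{3^{k-k_0}}\bigr)w\quad(k\ge k_0).
\]
\end{lemma}

\begin{proof}
Split the scratch vector into six registers,
\[
\xi=(\mathsf c,\ \mathsf u,\ \mathsf g,\ \mathsf h,\ \mathsf y,\ \mathsf o)
\in\R^{k_0+1}\times\R^{\bar d}\times\R^{\bar d}\times\R^{\bar d}\times\R^{d+1}\times\R^{d+1}.
\]
The register $\mathsf c$ is a clock, with coordinates indexed by $0,\dots,k_0$.
The output rows are the first $d$ coordinates of $\mathsf y$, and $\mathsf o$ will hold the previous value of $\mathsf y$.
The start vector $\xi_0$ has $\mathsf c=e_0$ and all other registers zero.
Let $U$ be the linear map with $Ue_j=e_{\min(j+1,k_0)}$.
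Define the linear maps
\begin{align*}
W\xi&\doteq\Bigl(U\mathsf c,\ \sum_{t=1}^T\mathsf c_{3t-3}\,c_t,\ \0,\ \mathsf g,\ \mathsf y,\ \mathsf y\Bigr),
&
K_0\xi&\doteq\sum_{t=1}^T\mathsf c_{3t-3}\,f_t,\\
V\xi&\doteq\bigl(\0,\ \mathsf h,\ \mathsf u,\ \0,\ \mathsf g_{1:d+1}+\mathsf y-\mathsf o,\ \0\bigr),
&
V_0z&\doteq(\0,\ z,\ \0,\ \0,\ \0,\ \0).
\end{align*}
Define $K$ by the following bilinear form, in which primes mark the thought being attended to:
\begin{align*}
\xi'^\top K\xi\doteq{}&
\underbrace{\sum_{1\le s<t\le T}a_{s,t}\,\mathsf c'_{3s}\,\mathsf c_{3t-3}}_{\mathrm I}
+\underbrace{\sum_{s=1}^T\mathsf c'_{3s-2}\,v_s^\top\mathsf u}_{\mathrm{II}}
+\underbrace{\mathsf c'_{3T-1}\,\mathsf c_{3T}}_{\mathrm{III}}\\
&+\underbrace{\bigl(2\mathsf c'_{k_0}-\mathsf y'_{d+1}-\mathsf o'_{d+1}\bigr)\bigl(\mathsf c_{k_0}-\mathsf y_{d+1}\bigr)}_{\mathrm{IV}} .
\end{align*}
Only $W$ writes to the clock, so $\xi_k$ has $\mathsf c=e_{\min(k,k_0)}$.

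\emph{First stage.}
We claim that for $1\le t\le T$, apart from the clock, the only registers that can be nonzero are
\[
\mathsf u=u_t\ \text{ in }\xi_{3t-2},
\qquad
\mathsf g=h_t\ \text{ in }\xi_{3t-1},
\qquad
\mathsf h=h_t\ \text{ in }\xi_{3t}.
\]
We verify this by induction, using \eqref{eq:scratch}.
Term IV vanishes in this stage because its second factor is zero.
\begin{itemize}
\item At $k=3t-3$, the map $W$ writes $c_t$ to $\mathsf u$, and the context adds $\hG f_t$.
Only term I is active.
It gives thought $3s$ the score $a_{s,t}$ for $s<t$, and the value of that thought is $h_s$ in register $\mathsf u$.
The total is $u_t$.
\item At $k=3t-2$, the map $W$ only advances the clock, and the context contributes nothing.
Only term II is active.
It gives thought $3s-2$ the score $v_s^\top u_t$ for $s\le t$, and the value of that thought is $u_s$ in register $\mathsf g$.
The total is $M_tu_t=h_t$.
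\item At $k=3t-1$, the context term and all scores vanish, and $W$ moves $\mathsf g$ to $\mathsf h$.
\end{itemize}
This proves the claim, and with it $w_k=\0$ for $k<k_0$.
At $k=3T$, the map $W$ only advances the clock, the context contributes nothing, and only term III is active.
It selects thought $3T-1$.
So $\xi_{k_0}$ has $\mathsf y=\nu(w,1)$, and its other registers are zero except for the clock.

\emph{Second stage.}
For $k\ge k_0$, we claim that $\xi_k$ has $\mathsf u=\mathsf g=\mathsf h=\0$, $\mathsf y=\nu_k(w,1)$ and $\mathsf o=\nu_{k-1}(w,1)$.
Here $\nu_{k_0-1}=0$, $\nu_{k_0}=\nu$, and the later scalars follow \eqref{eq:telescope}.
Suppose that this holds up to $k$.
Then the context term and terms I--III vanish.
Term IV vanishes on the thoughts $i<k_0$, because its first factor is zero there.
A thought $i$ with $k_0\le i\le k$ has score $(2-\nu_i-\nu_{i-1})(1-\nu_k)$, and its value is $(\nu_i-\nu_{i-1})(w,1)$ in register $\mathsf y$.
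The map $W$ keeps $\mathsf y$ and copies it to $\mathsf o$.
This gives the claim for $k+1$.
By \eqref{eq:telescope}, $1-\nu_{k+1}=(1-\nu_k)^3$, and the lemma follows.
\end{proof}

\subsection{Matrix Products and Inversion without Division}

Call a matrix with at most $\bar d$ rows \emph{available} after step $t$ if each of its columns, padded with zeros to length $\bar d$, has the form $c+\hG f+\sum_{s\le t}a_sh_s$.
The coefficients $c,f,a_s$ must not depend on the input.
Any such column can serve as $u_{t'}$ at a later step $t'$.
Constant matrices and $\hG$ are available from the start.
Fixed linear combinations of available matrices, and matrices assembled from their columns, are available at no cost.

\begin{lemma}
\label{lem:product}
Suppose that $Y\in\R^{q_1\times q_2}$ and $Y'\in\R^{q_2\times q_3}$ are available and the current matrix $M$ is zero.
Then $YY'$ can be made available in $2q_2+q_3$ steps, after which $M$ is zero again.
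\end{lemma}

\begin{proof}
Take $q_2$ steps with $(u,v)=(Ye_j,e_j)$, after which $M$ equals $Y$ padded with zeros.
Take $q_3$ steps with $(u,v)=(Y'e_j,\0)$, which produce $h=YY'e_j$.
Finish with $q_2$ steps with $(u,v)=(-Ye_j,e_j)$.
\end{proof}

Selecting or repositioning rows is a left multiplication by a constant matrix.
Multiplying a column by an available scalar is a product with $q_2=q_3=1$.
Hence, for matrices with at most $q$ rows and columns, each product, scalar multiple, block extraction or assembly of four blocks takes $O(q)$ steps.

\begin{lemma}
\label{lem:invert}
Let $B\in\R^{q\times q}$ be available, with $q\le d$.
In $O(q\log(2q))$ steps, a program can make available a matrix $N$ and a scalar $\nu$ with the following property.
Whenever $B$ is symmetric with spectrum in $[\lambda,1]$ for some $\lambda>0$,
\[
N=\nu B^{-1},\qquad \lambda^{2^q-1}\le\nu\le1 .
\]
The program does not depend on $\lambda$.
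\end{lemma}

\begin{proof}
For $q=1$, take $N=1$ and $\nu=B$.
For $q>1$, partition $B$ into blocks of sizes $q_1=\lceil q/2\rceil$ and $q_2=\lfloor q/2\rfloor$.
Apply the procedure to $B_{11}$ to get $(N_1,\nu_1)$.
Apply it next to $B'\doteq\nu_1B_{22}-B_{21}N_1B_{12}$ to get $(N_2,\nu_2)$.
Return
\[
\nu\doteq\nu_1\nu_2,
\qquad
N\doteq\begin{bmatrix}\nu_2N_1&0\\0&0\end{bmatrix}
+\begin{bmatrix}-N_1B_{12}\\ \nu_1I\end{bmatrix}N_2\begin{bmatrix}-B_{21}N_1&\nu_1I\end{bmatrix}.
\]
The number of steps satisfies $T(q)\le T(q_1)+T(q_2)+O(q)$, so $T(q)=O(q\log(2q))$.

We prove correctness by induction.
The block $B_{11}$ has spectrum in $[\lambda,1]$, so $N_1=\nu_1B_{11}^{-1}$ and $\lambda^{2^{q_1}-1}\le\nu_1\le1$.
Thus $B'=\nu_1\Sigma$, where $\Sigma\doteq B_{22}-B_{21}B_{11}^{-1}B_{12}$.
Since $\Sigma^{-1}$ is a principal submatrix of $B^{-1}$, the spectrum of $\Sigma$ lies in $[\lambda,1]$.
That of $B'$ therefore lies in $[\lambda^{2^{q_1}},1]$.
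It follows that
\[
N_2=\frac{\nu_2}{\nu_1}\Sigma^{-1},\qquad\lambda^{2^{q_1}(2^{q_2}-1)}\le\nu_2\le1 .
\]
Multiplying the bounds on $\nu_1$ and $\nu_2$ gives the bound on $\nu$.
Finally, the block inversion formula gives
\[
N=\nu_1\nu_2\left(\begin{bmatrix}B_{11}^{-1}&0\\0&0\end{bmatrix}
+\begin{bmatrix}-B_{11}^{-1}B_{12}\\ I\end{bmatrix}\Sigma^{-1}\begin{bmatrix}-B_{21}B_{11}^{-1}&I\end{bmatrix}\right)=\nu B^{-1}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

\begin{proof}
By \eqref{eq:moments}, the matrices $\hA$, $\hA^\top=\hG_{11}-\hG_{21}$ and $\hb$ can be extracted from $\hG$ in $O(d)$ steps.
Let $J\doteq\lceil\log_2(4(d+1)/\sigma^2)\rceil$.
In $O(dJ)$ further steps, compute
\[
B_0\doteq\tfrac14\hA^\top\hA,\qquad y_0\doteq\tfrac14\hA^\top\hb,
\qquad
B_{j+1}\doteq(2I-B_j)B_j,\qquad y_{j+1}\doteq(2I-B_j)y_j\qquad(j<J).
\]
By induction, $B_j\hw=y_j$ and $I-B_j=(I-B_0)^{2^j}$.
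The matrix $B_0$ is symmetric with spectrum in $[\sigma_{\min}(\hA)^2/4,\,1]$.
So $B_J$ is symmetric with spectrum in $[\lambda,1]$, where
\[
\lambda\doteq1-\exp\bigl(-2^J\sigma_{\min}(\hA)^2/4\bigr)>0 .
\]

Apply Lemma~\ref{lem:invert} to $B_J$ and form $Ny_J=\nu\hw$.
Assemble the vector $\nu(\hw,1)$.
Multiply it by $I_{d+1}$ as in Lemma~\ref{lem:product}, but omit the steps that clear $M$, so that this vector is the output.
The program has length $T=O(dJ+d\log(2d))=O(d\log(2d/\sigma))$.
Lemma~\ref{lem:execute} now gives \eqref{eq:cube} with $\rho\doteq1-\nu\in[0,1)$.

If $\sigma_{\min}(\hA)\ge\sigma$, then $1-\lambda\le e^{-(d+1)}$.
By Bernoulli's inequality,
\[
\rho\le1-\lambda^{2^d-1}\le2^de^{-(d+1)}\le1/e .\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:population}}
\label{app:population}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
Here $\hw=w_*$, $\|A\|\le2$ and $\sigma_{\min}(A)\ge\mu_0\ge\mu_0^{3/2}/3$.
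By Theorem~\ref{thm:cube}, $b-Aw_k=\rho^{3^{k-k_0}}b$ with $\rho\le1/e$.
Taking squared $C^{-1}$-norms gives the claim, since $w_0=\0$.
\end{proof}

\section{Proofs in Section~\ref{sec:finite}}
\label{app:finite}

\subsection{Proof of Lemma~\ref{lem:floor}}

\begin{proof}
Write $N\doteq\neff$ and $\ell\doteq\log(16d/\delta)>2$.
For a transition $(s,s')$, let $x\doteq x(s)$ and $y\doteq x(s)-\gamma x(s')$.
Expectations in this proof refer to the stationary chain.
Define
\[
g_1\doteq C^{-1/2}xy^\top A^{-1}C^{1/2},
\qquad
g_2\doteq C^{-1/2}x\bigl(r(s)-y^\top w_*\bigr).
\]
Then $\E g_1=I$ and $\E g_2=\0$.
Their averages over the trajectory are
\[
\widehat g_1=C^{-1/2}\hA A^{-1}C^{1/2},
\qquad
\widehat g_2=C^{-1/2}(\hb-\hA w_*).
\]

\emph{Moments.}
Cauchy--Schwarz and stationarity give $u^\top Au\le2u^\top Cu$ for all $u$.
Hence $\frac\mu2I\preceq C\preceq I$, and so
\[
\|C^{-1/2}x\|^2\le2/\mu,\qquad\|C^{1/2}A^{-\top}y\|\le2/\mu .
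\]
Stationarity also gives $\E yy^\top=A+A^\top-(1-\gamma^2)C\preceq A+A^\top$.
Therefore
\[
\E g_1g_1^\top\preceq\frac4{\mu^2}I,
\qquad
\E g_1^\top g_1\preceq\frac2\mu C^{1/2}(A^{-1}+A^{-\top})C^{1/2}\preceq\frac4{\mu^2}I .
\]
Moreover, $\E\|g_2\|^2\le\Delta^2\,\E\|C^{-1/2}x\|^2=d\Delta^2$.
Using $\mu\le2$, we conclude that $\|g_i\|\le\beta_i$ and that both second moment matrices of $g_i$ have norm at most $\omega_i$, where
\[
\beta_1=\omega_1=4/\mu^2,\qquad\beta_2=\Delta\sqrt{2/\mu},\qquad\omega_2=d\Delta^2 .
\]

\emph{Blocking.}
For $j=1,\dots,2N$, consider the segment $(S_{jm},\dots,S_{(j+1)m})$, which contains $m$ transitions.
Fix a parity of $j$.
Each segment of that parity starts at least $m$ steps after the previous one ends, or after time $0$.
By Lemma~\ref{lem:mixing} and the Markov property, the conditional law of its first state, given the earlier segments of that parity, is within $\delta/(2n)$ of $d_\pi$ in total variation.
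Coupling the segments one at a time shows that their joint law is within $N\delta/(2n)\le\delta/4$ of the law of $N$ independent stationary segments.

Let $Y$ be the average of $g_i-\E g_i$ over one stationary segment.
It is centered and has norm at most $2\beta_i$.
The maps $Y\mapsto YY^\top$ and $Y\mapsto Y^\top Y$ are convex in the semidefinite order, and centering only decreases second moments.
So both second moments of $Y$ have norm at most $\omega_i$.

Apply Lemma~\ref{lem:bernstein} to both functions and both parities.
Including the two couplings, the total failure probability is at most $4\cdot2de^{-\ell}+2\cdot\delta/4=\delta$.
Fewer than $3m$ transitions lie outside the segments, and they contribute at most $6m\beta_i/n\le3\beta_i/N$.
Since $\frac43\ell+3\le3\ell$, with probability at least $1-\delta$,
\[
\|\widehat g_i-\E g_i\|\le\sqrt{\frac{2\omega_i\ell}N}+\frac{3\beta_i\ell}N\qquad(i=1,2).
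\]

\emph{Conclusion.}
Condition \eqref{eq:burnin} says that $\ell/N\le\mu^2/128$.
On the event above,
\[
\|\widehat g_1-I\|\le\frac14+\frac3{32}<\frac12,
\qquad
\|\widehat g_2\|\le\Bigl(\sqrt{2d}+\frac38\sqrt\mu\Bigr)\Delta\sqrt{\frac\ell N}\le2\,\varepsilon(\delta).
\]
Thus $\|\widehat g_1^{-1}\|\le2$.
From $\hA=C^{1/2}\widehat g_1C^{-1/2}A$ we get $\|\hA^{-1}\|\le\mu^{-1}\cdot2\cdot\sqrt{2/\mu}\le3\mu^{-3/2}$.
Finally,
\[
\widehat g_1\,C^{-1/2}A(\hw-w_*)=C^{-1/2}\hA(\hw-w_*)=\widehat g_2,
\]
so $\fL(\hw)=\|\widehat g_1^{-1}\widehat g_2\|^2\le16\,\varepsilon(\delta)^2$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:finite} and Corollary~\ref{cor:length}}

\begin{proof}
Work on the event of Lemma~\ref{lem:floor}.
There $\sigma_{\min}(\hA)\ge\mu_0^{3/2}/3$, so Theorem~\ref{thm:cube} applies with $\rho\le1/e$.
For $k<k_0$ we have $w_k=w_0$, and \eqref{eq:main} holds because $2e^{-2/3}>1$.
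For $k\ge k_0$, let $\rho_k\doteq\rho^{3^{k-k_0}}\le\exp(-3^{k-k_0})$.
Then
\[
Aw_k-b=-\rho_kb+(1-\rho_k)(A\hw-b).
\]
Hence $\fL(w_k)\le2\rho_k^2\fL(w_0)+2\fL(\hw)$, which gives \eqref{eq:main}.

Under the condition of the corollary, $\exp(-3^{k-k_0})\le\varepsilon(\delta)^2/\fL(w_0)<1$.
The first term of \eqref{eq:main} is then at most $2\,\varepsilon(\delta)^2$.
\end{proof}

\section{Proofs in Section~\ref{sec:lower}}
\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

\begin{proof}
We may assume $b\ne\0$.
Multiplying the features by $s\ne0$ turns $(A,b,C)$ into $(s^2A,sb,s^2C)$ and leaves the law of the state sequence unchanged.
The MSPBE becomes $\fL_s(w)=\|sAw-b\|_{C^{-1}}^2$.

Fix a state sequence.
The entries of $\hG$ are polynomials in $s$ of degree at most $2$.
Let $q_k$ be the largest degree in $s$ of an entry of $z_0,\dots,z_k$.
Then $q_0=0$, and \eqref{eq:step} gives $q_{k+1}\le\max\{q_k+2,\,3q_k\}$.
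Hence $q_k\le2\cdot3^{k-1}$ for $k\ge1$.
The polynomial
\begin{equation}
\label{eq:phi}
\phi(s)\doteq1-s\,\frac{b^\top C^{-1}Aw_k(s)}{b^\top C^{-1}b}
\end{equation}
has $\phi(0)=1$ and degree at most $2\cdot3^{k-1}+1\le N\doteq3^k$.
By Cauchy--Schwarz, $\fL_s(w_k)\ge\phi(s)^2\fL_s(\0)$.

By Lemma~\ref{lem:poly}(i), the set $E\doteq\{s\in[0,1]:|\phi(s)|\le(\delta/8)^N\}$ has measure at most $\delta/2$.
A uniform point of $[\frac12,1]$ thus lies in $E$ with probability at most $\delta$, whatever the state sequence.
Averaging over the state sequence, some fixed $s\in[\frac12,1]$ satisfies $\Pr(s\in E)\le\delta$.
This proves the first claim.

If $Pz_i=\0$ for all thoughts, the cubic term in \eqref{eq:step} vanishes, so $q_k\le2k$.
The same argument then applies with $N=2k+1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\begin{proof}
Take $d$ states, a uniform initial state, $P_\pi=\frac1d\1\1^\top$ and $r=e_1-e_2$.
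Let the feature matrix be $X=\Gamma/(3\sqrt d)$, where $\Gamma$ is a standard Gaussian matrix independent of the states.
Call $\Gamma$ \emph{good} if $\|\Gamma\|\le3\sqrt d$ and $\sigma_{\min}(\Gamma)\ge1/(25\sqrt d)$.
A good $\Gamma$ defines a task with $\|x(s)\|\le1$, $\tmix=1$ and
\[
\mu\ge\frac{(1-\gamma)\,\sigma_{\min}(X)^2}d\ge\frac{1-\gamma}{75^2d^3}.
\]
Since $X$ is invertible and $P_\pi r=\0$, we have $Xw_*=r$, so $\Delta\le1$.
Invertibility also gives
\begin{equation}
\label{eq:tabular}
\fL(w)=\frac1d\bigl\|r-(I-\gamma P_\pi)Xw\bigr\|^2 .
\end{equation}

\emph{Reduction to queries.}
Fix the state sequence.
Call a product $\Gamma v$ a right query and a product $\Gamma^\top u$ a left query.
One CoT step uses the context only through a product $Z_\tau Z_\tau^\top\zeta$, where $\zeta$ is determined by the current thought.
Two right queries determine $Z_\tau^\top\zeta$, and two left queries then determine $Z_\tau(Z_\tau^\top\zeta)$.

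We add further queries.
At the start we make left queries at $\1$ and $r$.
After each right query $v$ we make a left query at $\Gamma v$.
At the end we make a right query at $w_k$.
Let $\mathcal V$ and $\mathcal U$ be the spans of the right and left query vectors so far, and let $\mathcal Y\doteq\R\1+\Gamma\mathcal V$.
There are at most $2k+1\le d/4$ right queries.
Just before each of them,
\[
\mathcal Y+\R r\subseteq\mathcal U,\qquad\dim\mathcal U\le4k+2\le d/2 .
\]

Given all answers so far, $\Pi_{\mathcal U^\perp}\Gamma\Pi_{\mathcal V^\perp}$ is a standard Gaussian map from $\mathcal V^\perp$ to $\mathcal U^\perp$.
This follows by induction on the queries.
A right query inside $\mathcal V$ reveals nothing.
Any other right query may be replaced by a unit vector $v\perp\mathcal V$ determined by the past.
The part $\Pi_{\mathcal U}\Gamma v$ of its answer is already known.
The part $\Pi_{\mathcal U^\perp}\Gamma v$ is one column of the Gaussian map in an orthonormal basis, and it is independent of the other columns.
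Left queries are symmetric.

\emph{Progress of one query.}
Let $\bar r\doteq\Pi_{\mathcal Y^\perp}r$, which initially equals $r$.
A right query at a unit vector $v\perp\mathcal V$ adds the direction $g\doteq\Pi_{\mathcal Y^\perp}\Gamma v$ to $\mathcal Y$.
Because $\bar r\in\mathcal U$ and $\mathcal Y\subseteq\mathcal U$, the new residual $\bar r'$ almost surely satisfies
\[
\|\bar r'\|^2=\|\bar r\|^2-\frac{\langle\bar r,g\rangle^2}{\|g\|^2}
\ge\|\bar r\|^2\,\frac{\|\Pi_{\mathcal U^\perp}g\|^2}{\|g\|^2}
\ge\|\bar r\|^2\,\frac{\|\Pi_{\mathcal U^\perp}\Gamma v\|^2}{\|\Gamma\|^2}.
\]
Given the past, the last numerator is chi-squared with at least $d/2$ degrees of freedom.
By Lemma~\ref{lem:gauss}, it is below $d/4$ with probability at most $e^{-d/32}$.

\emph{Conclusion.}
For $d\ge256$, the probability that $\Gamma$ is not good or that some numerator is below $d/4$ is at most
\[
e^{-d/2}+\frac{2.35}{25}+\frac d4e^{-d/32}<\frac14 .
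\]
Outside this event, each right query shrinks $\|\bar r\|^2$ by a factor of at most $36$.
After the last query, $(I-\gamma P_\pi)Xw_k\in\mathcal Y$.
So \eqref{eq:tabular} gives
\[
\fL(w_k)\ge\|\bar r\|^2/d\ge36^{-(2k+1)}\fL(\0).
\]
This argument applies to every state sequence.
By averaging, there is a good $\Gamma$ for which the bound holds with probability at least $3/4$ over the trajectory.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(c)}

\begin{proof}
Take one state with reward $1$ and feature $s$, where $s_0\le|s|\le1$.
The trajectory is deterministic, $\Delta=0$, $\mu=(1-\gamma)s^2$ and $\fL(\0)=1$.
As in \eqref{eq:phi}, $\fL(w_k)=\phi(s)^2$, where $\phi(s)=1-(1-\gamma)s\,w_k(s)$ has degree at most $2\cdot3^{k-1}+1$.
Write $\frac12(\phi(s)+\phi(-s))=\psi(s^2)$.
Then $\psi$ is a polynomial of degree at most $3^{k-1}$ with $\psi(0)=1$.
Since $\max\{|\phi(s)|,|\phi(-s)|\}\ge|\psi(s^2)|$, the claim follows from Lemma~\ref{lem:poly}(ii).
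\end{proof}

\section{Proofs in Section~\ref{sec:pretrain}}
\label{app:pretrain}

\begin{proof}[Proof of Theorem~\ref{thm:pretrain}]
By Lemma~\ref{lem:floor} and a union bound, with probability at least $1-\delta$, every trajectory in $\mathcal D$ has $\sigma_{\min}(\hA)\ge\mu_0^{3/2}/3$.
Fix one such trajectory.
By \eqref{eq:cube}, its term in $J_k(\theta_*;\mathcal D)$ is
\[
\bigl\|\nabla_\theta w_k\,(\hb-\hA w_k)\bigr\|\le\|\nabla_\theta w_k\|\,\|\hb\|\exp\bigl(-3^{k-k_0}\bigr),
\]
and $\|\hb\|\le1$.

It remains to bound the Jacobian.
The proof of Lemma~\ref{lem:execute} shows that the thoughts at $\theta_*$ are bounded uniformly in $k$, since $\nu_k\in[0,1]$.
Let $\Lambda_k\doteq1+\max_{i\le k}\|\nabla_\theta z_i\|$, evaluated at $\theta_*$, so that $\Lambda_0=1$.
The right side of \eqref{eq:step} is a sum of $k+4$ terms.
Each is a product of boundedly many factors, drawn from $P$, $Q$, fixed matrices and thoughts.
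The product rule therefore gives $\Lambda_{k+1}\le c\,(k+1)\Lambda_k$ for a constant $c$ independent of $k$.
Hence $\|\nabla_\theta w_k\|\le c^kk!\le(ck)^k$.
Taking the largest $c$ over the finite set $\mathcal D$ and averaging completes the proof.
\end{proof}

\end{document}
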